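\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Proposition}[Definition]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Dy}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Exact Reconstruction of Quantized Neural Networks:\\ From Computability to Polynomial Time at Any Depth}
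\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boche, Fojtik, Fono and Kutyniok showed that quantization makes the reconstruction of a neural network from data computable. They left open whether reconstruction can be efficient, and whether it can succeed on datasets that were not designed to encode the network. We answer both questions for feedforward leaky ReLU networks and residual ReLU networks of arbitrary depth, in exact fixed-point arithmetic with polynomial word length. For all but a small fraction of these networks, one deterministic polynomial-time algorithm returns either a network with the same architecture and realization or the answer ``unknown''. It returns the network whenever the data contain generic inputs whose activation patterns satisfy a rank condition. In particular, a quantized Gaussian residual network with the usual depth scaling is reconstructed exactly from polynomially many Gaussian examples, in time polynomial in both width and depth. The proof rests on an arithmetic effect of quantization: modulo a large integer determined by the slope or the residual scale, the network is affine, and its nonlinear terms can be recovered order by order.
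\end{abstract}

\section{Introduction}

Neural networks are routinely trained at depths far beyond the reach of provably correct and efficient learning algorithms. The gap is already visible in a very favorable setting. An unknown network of known architecture labels a dataset without noise, and the task is to compute a network with the same input-output function. We call this task \emph{reconstruction}. A solution gives the strongest possible guarantee, since the learned network is correct on every input.

\subsection{Algorithmic Reconstruction}

\paragraph{Computability}
Boche, Fojtik, Fono and Kutyniok \cite{BFFK} proved that no computable learner reconstructs all networks with computable real parameters, and that quantization removes this obstruction. They give two learners for quantized networks. The first recovers the whole realization from a dataset in which one input encodes the parameters \cite[Theorem~4.9]{BFFK}. The second accepts any dataset and enumerates networks until one fits, with no guarantee away from the data \cite[Theorem~4.10]{BFFK}. The authors ask for more applicable algorithms, and for reconstruction from every dataset that satisfies a weak condition.

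\paragraph{Depth}
Depth is a central obstacle to efficiency. On each linear region, a network with $L$ layers is a polynomial in its parameters with one term for each path, so methods that treat these terms as separate unknowns take time exponential in $L$. The regions are also very numerous. Two random examples will typically differ in the states of many neurons, and the learner is not told which.

\paragraph{Quantization}
We use the fact that fixed-point numbers can be reduced modulo an odd integer. The leaky ReLU with slope $1-\tau$ is
\[
 \sigma_\tau(t)=t+\tau\max\{-t,0\}.
\]
If $\tau=Q/2^K$ with $Q$ odd, then $\sigma_\tau(t)\equiv t\pmod Q$. Hence the whole network is affine modulo $Q$, whatever its depth and however nonlinear it is over $\R$. Modulo $Q^2$ the neurons contribute additively, and modulo $Q^3$ they interact only in pairs. The same holds for a residual network whose branches are multiplied by $\tau$. Our algorithm finds the activation patterns from the additive terms, finds the connections from the pairwise terms, and lifts this information to exact rational parameters.

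\subsection{Our Contributions}

The results concern fully connected leaky ReLU networks and residual ReLU networks. The degrees of all polynomial bounds are independent of the depth.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a deterministic polynomial-time reconstruction algorithm for networks that satisfy an explicit arithmetic condition, called \emph{regularity}. It succeeds on every dataset containing generic inputs whose activation patterns satisfy no nontrivial quadratic equation. On other datasets it may answer ``unknown'', but it never returns a wrong network.
\item Theorem~\ref{thm:regular} shows that most networks are regular once the word length is a sufficiently large polynomial and $\tau$ has a long binary expansion. It suffices to randomize the last digits of an arbitrary network.
\item Proposition~\ref{prop:exist} shows that suitable datasets, of size quadratic in the number of neurons, typically exist if the zero sets of any two neurons meet. This covers feedforward networks with decreasing widths.
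\item Theorem~\ref{thm:random} verifies all hypotheses for quantized Gaussian residual networks and Gaussian inputs. These networks are reconstructed exactly, with time and sample size polynomial in width and depth.
\end{itemize}
We are not aware of an earlier algorithm that provably reconstructs densely connected nonlinear networks of unbounded depth from random examples in polynomial time. The price is precision: the labels must be exact, and the word lengths are far larger than those used in hardware.

\subsection{Previous Work}

Fitting even very small networks is NP-complete \cite{BR}. Under standard assumptions, learning remains hard for Gaussian inputs \cite{CGKM}, for random weights with adversarial inputs \cite{DV}, and for randomly perturbed ReLU networks \cite{DSV1}. The last paper asks whether random networks can be learned efficiently. For certain random networks of superlogarithmic depth there are statistical query lower bounds \cite{DGKP,AAK}. Our algorithm reads individual labels exactly and lies outside that model.

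Polynomial-time algorithms for Gaussian examples are known for one hidden layer with nondegenerate weights \cite{ATV} or positive output weights \cite{DDWZ}. For deep networks, the algorithm of Chen, Klivans and Meka \cite{CKM} is polynomial in the input dimension but exponential in the number of neurons. Daniely, Srebro and Vardi \cite{DSV2} learn random networks of constant depth to constant accuracy, with an exponent that depends on both constants. Theorem~\ref{thm:random} obtains zero error at growing depth, for a different architecture and with exact labels.

Reconstruction has also been studied with access to the entire function \cite{Fef,PL} or to chosen queries \cite{RK,CJM}. Daniely and Granot \cite{DG} prove polynomial query and time bounds for a class of networks with two hidden layers. Intersections of the zero sets of neurons play a central role in \cite{RK,GLR}, and Proposition~\ref{prop:exist} uses a condition of the same kind.

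Several of our tools are known. Lattice reduction \cite{LLL} was applied to subset sums in \cite{LO}, and to regression and single neurons with very precise labels in \cite{GZ,SZB}. Our recovery of activation patterns is an instance of the hidden subset sum problem. We adapt the orthogonal lattice method of Nguyen and Stern \cite{NS} and the quadratic equations of Coron and Gini \cite{CG}. Hensel lifting followed by rational reconstruction is standard in computer algebra \cite{vzGG}, and the expansion of a residual network over paths appears in \cite{VWB}. What we add is the observation that quantization places a deep network within reach of these tools, together with the resulting algorithm and its analysis.

\subsection{Outline}

Section~\ref{sec:def} fixes the model. Section~\ref{sec:main} states the reconstruction theorem, and Section~\ref{sec:typical} shows when its hypotheses hold. Appendix~\ref{app:lattice} contains the arithmetic tools, and Appendix~\ref{app:proofs} the proofs.

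\section{Notation and Definitions}\label{sec:def}

We write $\rho(t)=\max\{t,0\}$ and take logarithms to base two. The input dimension is $d\ge2$. For $x\in\R^d$ we put $\bar x=(1,x)$, with coordinates indexed by $0,\dots,d$. Running times count bit operations.

\subsection{Fixed-Point Numbers}

A \emph{$K$-digit number} is an element of $2^{-K}\Z\cap[-2^K,2^K]$. Such numbers lie in the ring $\Dy=\Z[1/2]$. For odd $Q$ we have $\Dy/Q\Dy=\Z/Q\Z$, so every $a\in\Dy$ has a residue modulo $Q$. We write $\gcd(a,Q)$ for the greatest common divisor of this residue and $Q$.

\begin{Definition}
A vector $\theta\in\Q^r$ is \emph{$H$-independent} if $\ip{\nu}{\theta}\ne0$ for all nonzero $\nu\in\Z^r$ with $\|\nu\|_\infty\le H$. A vector $\theta\in\Dy^r$ is \emph{$H$-independent modulo $Q$} if $\ip{\nu}{\theta}\not\equiv0\pmod Q$ for all such $\nu$. An input $x\in\Q^d$ is \emph{$H$-generic} if $\bar x$ is $H$-independent.
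\end{Definition}

\begin{Remark}\label{rem:generic}
Suppose that the coordinates of $x$ are independent and take each value with probability at most $2^{-k}$. By a union bound, $x$ is $H$-generic with probability at least $1-(2H+1)^{d+1}2^{-k}$.
\end{Remark}

\subsection{Neural Networks}

Both types of network below depend on a known \emph{scale} $\tau\in(0,1)$.

\begin{Definition}
A \emph{feedforward network} with architecture $(d,N_1,\dots,N_{L-1},1)$, where $L\ge2$ and all $N_\ell\ge2$ for $0<\ell<L$, consists of affine maps $T_\ell(y)=A_\ell y+b_\ell$ of the corresponding dimensions. Its \emph{realization} is
\[
 R(\Phi)=T_L\circ\sigma_\tau\circ T_{L-1}\circ\dots\circ\sigma_\tau\circ T_1 .
\]
A \emph{residual network} with architecture $(d,m,L)$, where $m\ge2$ and $L\ge1$, has parameters $W_\ell\in\R^{m\times d}$, $U_\ell\in\R^{d\times m}$, $b_\ell\in\R^m$ for $1\le\ell\le L$, and $w_0\in\R^d$, $b_0\in\R$. Its realization is given by
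\[
 y_0=x,\qquad y_\ell=y_{\ell-1}+\tau U_\ell\,\rho(W_\ell y_{\ell-1}+b_\ell),\qquad R(\Phi)(x)=\ip{w_0}{y_L}+b_0 .
\]
A \emph{$K$-digit network} is one whose parameters and scale are $K$-digit numbers. For $\tau\in\Dy$, the \emph{modulus} $Q$ is the numerator of $\tau$ in lowest terms, an odd integer. A \emph{dataset} of $\Phi$ is a finite family $\cX=(x_i,R(\Phi)(x_i))_{i=1}^n$ with $x_i\in\Q^d$.
\end{Definition}

As in \cite{BFFK}, quantization concerns parameters and inputs. Intermediate values are not rounded.

Number the hidden neurons $1,\dots,N$ layer by layer, and write $u\prec v$ if $u$ lies in an earlier layer than $v$. Let $z_v(x)$ be the argument of $\rho$ at neuron $v$. This is the preactivation in a residual network and its negative in a feedforward network, since $\sigma_\tau(t)=t+\tau\rho(-t)$. The \emph{activation pattern} $e(x)\in\{0,1\}^N$ has $e_v(x)=1$ exactly when $z_v(x)>0$.

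Unrolling either recursion gives the \emph{normal form}
\begin{equation}\label{eq:normal}
 z_v=\ip{a_v}{\bar x}+\tau\sum_{u\prec v}G_{vu}\,\rho(z_u),\qquad
 R(\Phi)=\ip{a_0}{\bar x}+\tau\sum_{v=1}^N t_v\,\rho(z_v).
\end{equation}
Here $a_v=(a_{v,0},\dots,a_{v,d})$, and $G_{vu}=0$ unless $u\prec v$. For $u$ in layer $j$ and $v$ in layer $\ell$, with $j<\ell$ in the formula for $G$, the coefficients are
\[
\begin{array}{l|ccc}
 & \ip{a_v}{\bar x} & G_{vu} & t_u\\ \hline
 \text{feedforward} & -(T_\ell\circ\dots\circ T_1(x))_v & -(A_\ell\cdots A_{j+1})_{vu} & (A_L\cdots A_{j+1})_u\\[2pt]
 \text{residual} & (W_\ell x+b_\ell)_v & (W_\ell U_j)_{vu} & (w_0^\top U_j)_u .
\end{array}
\]

\section{Reconstruction in Polynomial Time}\label{sec:main}

We need one condition on the data and one on the network. Some condition on the data is unavoidable, since inputs from a single linear region reveal only one affine function. Let $M=1+N(N+1)/2$ be the number of multilinear monomials of degree at most two in $N$ variables.

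\begin{Definition}
A set of inputs is \emph{rich} for $\Phi$ if no nonzero multilinear polynomial of degree at most two vanishes on all of its activation patterns.
\end{Definition}

Supersets of rich sets are rich, and every rich set has a rich subset of size $M$. No input is required to lie near a region boundary or near another input.

For $a,a'\in\R^{d+1}$ let $[a,a']=a_1a'_2-a_2a'_1$, and put
\[
 \Delta=\prod_{1\le u<v\le N}[t_ua_u,t_va_v],\qquad H_0=(4N)^{2N}.
\]

\begin{Definition}
A network with parameters and scale in $\Dy$ is \emph{regular} if
\begin{enumerate}[label=(R\arabic*)]
\item $Q>M^{2M}$ and $\gcd\big(\Delta\prod_{u\prec v}G_{vu},\,Q\big)\le Q^{1/4}$;
\item the vector $(t_va_{v,0})_{v=1}^N$ is $H_0$-independent modulo $Q$;
\item in the feedforward case, $\big((A_{\ell+1})_{vu}(A_\ell)_{uj}\big)_{u=1}^{N_\ell}$ is $H_0$-independent for all $1\le\ell<L$ and all $v,j$.
\end{enumerate}
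\end{Definition}

Apart from the lower bound on $Q$, these conditions only exclude arithmetic coincidences. They involve no condition numbers, margins or Lipschitz constants.

\begin{Theorem}\label{thm:main}
There are a polynomial $p$ and a deterministic algorithm $\Gamma$ with the following properties. Let $\Phi$ be a regular $K$-digit network, feedforward or residual, and let $\cX$ be any dataset of $\Phi$. Given the architecture, $K$, $\tau$ and $\cX$, the algorithm runs in time polynomial in $N$, $d$, $K$ and the bit length of $\cX$.
\begin{enumerate}[label=(\roman*)]
\item It returns either ``unknown'' or a network with rational parameters, the same architecture and scale as $\Phi$, and
\[
 R(\Gamma(\cX))=R(\Phi)\quad\text{on all of }\R^d .
\]
\item It returns a network whenever the $2^{p(N+d+K)}$-generic inputs of $\cX$ form a rich set.
\item In the feedforward case, the returned network has parameters in $2^{-K}\Z$ and equals $\Phi$ up to permutation and positive rescaling of the hidden neurons.
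\end{enumerate}
\end{Theorem}

\begin{Remark}
The algorithm is not given the activation patterns. It decides from the labels whether the inputs it uses are rich. For regular networks, part (i) therefore provides an exit flag of the kind discussed in \cite{BFFK}: the learner knows when it has seen enough.
\end{Remark}

\section{Typical Networks and Datasets}\label{sec:typical}

\subsection{Regularity of Most Networks}

\begin{Definition}
A random variable $w$ with values in $2^{-K}\Z$ is \emph{$k$-spread} if $\Prob(2^Kw\equiv i \bmod j)\le 1/j+2^{-k}$ for all integers $i$ and $j\ge1$.
\end{Definition}

Letting $j\to\infty$ shows that the atoms of such a variable are at most $2^{-k}$. A fixed number whose last $k$ digits are replaced by random digits is $k$-spread. So is every unimodal distribution with atoms at most $2^{-k-1}$, such as a finely rounded Gaussian. Indeed, all but two atoms in a residue class are bounded by averages over disjoint blocks of $j$ consecutive atoms.

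\begin{Theorem}\label{thm:regular}
Fix an architecture, $\delta\in(0,1)$ and $k\ge\big(160(N+d)^3/\delta\big)^2$. Let $\tau\in\Dy\cap(0,1)$ be any scale with modulus $Q\ge2^k$. If the parameters of $\Phi$ are independent and $k$-spread, then $\Phi$ is regular with probability at least $1-\delta$.
\end{Theorem}

\begin{Remark}
The scale need not be random or small, and $Q$ need not be prime. For example, storing the common slope $0.01$ with $K\ge 8$ digits gives $Q\ge2^{K-8}$, because $|0.99-Q/2^j|\ge 2^{-j}/100$. For this slope, all but a fraction $O((N+d)^3/\sqrt K)$ of the $K$-digit networks of any architecture are regular.
\end{Remark}

\subsection{Existence of Rich Datasets}

\begin{Proposition}\label{prop:exist}
Under the assumptions of Theorem~\ref{thm:regular}, the following statements hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
\item If any two of the functions $z_v$ have a common zero, then there are $M$ open balls in $\R^d$ such that every set meeting all of them is rich.
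\item If $\Phi$ is feedforward with $d\ge N_1>N_2>\dots>N_{L-1}$, then any two of the functions $z_v$ have a common zero.
\end{enumerate}
\end{Proposition}

Every ball contains generic inputs by Remark~\ref{rem:generic}. A regular network as in (i) is therefore reconstructed from $M$ suitable examples, and from every dataset that contains them.

\subsection{Random Residual Networks}

We now bound the number of random examples that are needed. For residual networks with independent Gaussian weights, $\tau\asymp L^{-1/2}$ is the scaling at which the network neither degenerates to the identity nor explodes as the depth grows \cite{MFBV}.

\begin{Theorem}\label{thm:random}
For every $\lambda>0$ there is a constant $C$ with the following property. Let $\delta\in(0,1/2)$, $L\ge1$, $N=Lm$, and
\[
 m\ge d\ge C\log(N/\delta),\qquad n,K\ge(N/\delta)^C,\qquad K'\ge K^C .
\]
Let $\tau<1$ be an odd multiple of $2^{-K}$ with $2^{-K/2}\le\tau\le\lambda/\sqrt L$. Draw the parameters of a residual network as independent centered Gaussians, with variance $1/d$ for $W_\ell$ and $w_0$, variance $1/m$ for $U_\ell$, and variance $1$ for the biases. Round them to the nearest points of $2^{-K}\Z$ to obtain $\Phi$. Let $\cX$ be the dataset of $\Phi$ on $n$ independent standard Gaussian inputs rounded to $2^{-K'}\Z^d$.

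Then, with probability at least $1-\delta$, the algorithm $\Gamma$ returns a residual network of the same architecture with $R(\Gamma(\cX))=R(\Phi)$ on $\R^d$.
\end{Theorem}

For the smallest admissible $n$, $K$ and $K'$, the running time is polynomial in $Lm/\delta$, with an exponent depending only on $\lambda$. The depth may be exponentially larger than the width.

The results have three limitations.
\begin{itemize}
\item Label noise or rounding between layers destroys the congruences on which the algorithm relies.
\item The modulus must be large. This excludes feedforward ReLU networks, which correspond to $\tau=1$ and $Q=1$.
\item For feedforward networks we prove that small rich datasets exist under the conditions of Proposition~\ref{prop:exist}, but we do not bound the number of random examples needed to obtain one.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{BFFK} H. Boche, V. Fojtik, A. Fono, G. Kutyniok. Computability of classification and deep learning: from theoretical limits to practical feasibility through quantization. arXiv preprint, August 2024.
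\bibitem{BR} A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. \emph{Neural Networks} 5 (1992).
\bibitem{CGKM} S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. \emph{NeurIPS} 2022.
\bibitem{DV} A. Daniely, G. Vardi. Hardness of learning neural networks with natural weights. arXiv:2006.03177.
\bibitem{DSV1} A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426.
\bibitem{DGKP} A. Das, S. Gollapudi, R. Kumar, R. Panigrahy. On the learnability of random deep networks. \emph{SODA} 2020.
\bibitem{AAK} N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. \emph{ALT} 2021.
\bibitem{ATV} P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. \emph{NeurIPS} 2021.
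\bibitem{DDWZ} I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
\bibitem{CKM} S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512.
\bibitem{DSV2} A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508.
\bibitem{Fef} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoam.} 10 (1994).
\bibitem{PL} M. Phuong, C. Lampert. Functional vs.\ parametric equivalence of ReLU networks. \emph{ICLR} 2020.
\bibitem{RK} D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. \emph{ICML} 2020.
\bibitem{CJM} N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. \emph{CRYPTO} 2020.
\bibitem{DG} A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. arXiv:2105.09673.
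\bibitem{GLR} J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. \emph{ICML} 2023.
\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261 (1982).
\bibitem{LO} J. Lagarias, A. Odlyzko. Solving low-density subset sum problems. \emph{J. ACM} 32 (1985).
\bibitem{GZ} D. Gamarnik, I. Zadik. High dimensional linear regression using lattice basis reduction. \emph{NeurIPS} 2018.
\bibitem{SZB} M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. arXiv:2106.10744.
\bibitem{NS} P. Nguyen, J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. \emph{CRYPTO} 1999.
\bibitem{CG} J.-S. Coron, A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. \emph{CRYPTO} 2020.
\bibitem{vzGG} J. von zur Gathen, J. Gerhard. \emph{Modern Computer Algebra}, 3rd ed. Cambridge University Press, 2013.
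\bibitem{VWB} A. Veit, M. Wilber, S. Belongie. Residual networks behave like ensembles of relatively shallow networks. \emph{NeurIPS} 2016.
\bibitem{MFBV} P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929.
\bibitem{Sch} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{GV} I. Gessel, G. Viennot. Binomial determinants, paths, and hook length formulae. \emph{Adv. Math.} 58 (1985).
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Integer Relations}\label{app:lattice}

We use the following classical polynomial-time algorithms.
\begin{itemize}
\item Solving linear systems over $\Q$, and finding a basis of the lattice of integer solutions of a homogeneous linear equation or congruence \cite{Sch}.
\item Finding, in an integer lattice of rank $r\ge1$, a nonzero vector at most $2^{(r-1)/2}$ times as long as a shortest one, and finding the rational roots of a polynomial \cite{LLL}.
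\item Rational reconstruction: recovering a fraction $a/b$ with $|a|,|b|\le Z$ from its residue modulo an integer that is coprime to $b$ and exceeds $2Z^2$ \cite[Section~5.10]{vzGG}.
\end{itemize}

The next lemma is a deterministic form of the orthogonal lattice method \cite{LO,NS}.

\begin{Lemma}\label{lem:relations}
Let $Z\ge1$ and $H=(4rZ)^{2r}$, and let $\varphi_1,\dots,\varphi_n\in\Z^r$ be unknown vectors with $\|\varphi_i\|_\infty\le Z$.
\begin{enumerate}[label=(\roman*)]
\item Let $\theta\in\Dy^r$ be unknown and $H$-independent modulo $Q$. From $r$, $Z$, $Q$ and the residues of the numbers $\ip{\varphi_i}{\theta}$, one can compute in polynomial time the indices of a maximal linearly independent subfamily of the $\varphi_i$, and the coordinates of every $\varphi_i$ in this subfamily.
\item Let $\theta\in\Q^r$ be known and $H$-independent. Then $\varphi_1$ can be computed from $Z$ and $\ip{\varphi_1}{\theta}$ in polynomial time.
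\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Process the vectors one at a time. After renumbering, suppose that $\varphi_1,\dots,\varphi_{j-1}$ are independent and that $\varphi_j$ is next, so $j\le r+1$. Consider the known lattice
\[
 \Big\{\nu\in\Z^j:\ \sum_i\nu_i\ip{\varphi_i}{\theta}\equiv0\pmod Q\Big\}.
\]
If $\varphi_j$ depends on its predecessors, Cramer's rule gives a nonzero lattice vector with entries bounded by $(rZ)^r$. Lattice reduction then returns a nonzero vector of length at most $V=2^{r/2}\sqrt{r+1}\,(rZ)^r$.

Conversely, let $\nu\ne0$ be a lattice vector of length at most $V$. The vector $\sum_i\nu_i\varphi_i$ has entries bounded by $\sqrt{r+1}\,VZ\le H$ and is orthogonal to $\theta$ modulo $Q$, so it is zero. Hence $\nu_j\ne0$, and $\nu$ gives the coordinates of $\varphi_j$. Thus lattice reduction decides whether $\varphi_j$ is dependent, and finds its coordinates if it is.

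(ii) Apply the same argument, with equations in place of congruences, to the $r$ unit vectors followed by $\varphi_1$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Changing the orientation of neurons}
Regard the quantities $r_v=\rho(z_v)$ in \eqref{eq:normal} as indeterminates. Then $z_v$, $R(\Phi)$, $\rho(-z_v)=r_v-z_v$ and $|z_v|=2r_v-z_v$ are linear forms in $\bar x$ and $r$. Replacing some of the $r_v$ by $\rho(-z_v)$ or by $|z_v|$ is a triangular change of basis.

Fix $e^*\in\{0,1\}^N$. Put $E^*=\diag(e^*)$, $\Sigma=I-2E^*$ and $z'=\Sigma z$, so that $\rho(z)=E^*z+\rho(z')$. Let $\mathbf A$ be the matrix with rows $a_1,\dots,a_N$. Substitution shows that $z'$ and $R(\Phi)$ satisfy equations of the form \eqref{eq:normal}, with some $a_0'\in\Dy^{d+1}$ and
\[
 \mathbf A'=\Sigma(I-\tau GE^*)^{-1}\mathbf A,\qquad
 G'=\Sigma(I-\tau GE^*)^{-1}G,\qquad
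 t'^{\top}=t^\top(I-\tau E^*G)^{-1}.
\]
The inverses are geometric series with at most $N$ terms. Hence $G'_{vu}=0$ unless $u\prec v$, and
\[
 \mathbf A'\equiv\Sigma\mathbf A,\qquad G'\equiv\Sigma G,\qquad t'\equiv t\pmod Q .
\]
Conditions (R1) and (R2) therefore hold for the new coefficients.

Let $\eps(x)=e(x)\oplus e^*$, with addition modulo two. Then $\rho(z'_v(x))=\eps_v(x)z'_v(x)$. Richness is unaffected by replacing $e$ with $\eps$. With $E=\diag(\eps)$, define the row vector
\begin{equation}\label{eq:piece}
 g(\eps)=a_0'+\sum_{i=1}^N\tau^i\,t'^{\top}E(G'E)^{i-1}\mathbf A' .
\end{equation}
Solving the normal form gives $R(\Phi)(x)=\ip{g(\eps(x))}{\bar x}$ for every $x$.

All these formulas involve polynomially many matrix factors. There is thus an integer $\kappa$, polynomial in $N+d+K$, such that the entries of $a_0'$, $\mathbf A'$, $G'$, $t'$ and $g(\eps)$ are $\kappa$-digit numbers for all $e^*$ and $\eps$.

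\paragraph{Step 1: The affine pieces}
Put $H_1=(4(d+1)2^{2\kappa})^{2(d+1)}$ and $J=2^d(d+1)H_1$, and choose $p$ so that $J\le2^{p(N+d+K)}$. For every input $x$, apply lattice reduction to $\{\nu\in\Z^{d+1}:\ip{\nu}{\bar x}=0\}$, and keep $x$ if the returned vector is longer than $J$. Every $J$-generic input is kept, and every kept input is $H_1$-generic. If none is kept, return ``unknown''.

Call the kept inputs $x_1,\dots,x_n$. We use the orientation $e^*=e(x_1)$ and, from now on, drop the primes; $\Delta$ is formed from the new coefficients. Write $\eps^i=\eps(x_i)$, so that $\eps^1=0$. Lemma~\ref{lem:relations}(ii), with $\theta=\bar x_i$ and $\varphi_1=2^\kappa g(\eps^i)$, computes $g(\eps^i)$ from the label of $x_i$. In particular, we know $a_0=g(\eps^1)$.

\paragraph{Step 2: The activation patterns}
Put $c_v=t_va_v$. By \eqref{eq:piece}, the vector $(g(\eps^i)-a_0)/\tau$ has entries in $\Dy$, and its zeroth coordinate is congruent to $\sum_v\eps^i_vc_{v,0}$ modulo $Q$. By (R2) and Lemma~\ref{lem:relations}(i), we obtain all linear relations among $\eps^1,\dots,\eps^n$. Their orthogonal complement is
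\[
 \cE=\operatorname{span}\{\eps_1,\dots,\eps_N\}\subset\Q^n,\qquad \eps_v=(\eps_v^i)_{i=1}^n .
\]
Multiply vectors in $\Q^n$ coordinatewise. The kept inputs are rich exactly when the all-ones vector, $\cE$, and the products of two elements of $\cE$ span a space of dimension $M$. We test this and return ``unknown'' if it fails. Under the hypothesis of (ii) the test succeeds. It remains to show that the algorithm returns a correct network whenever the test succeeds.

Let $\beta_1,\dots,\beta_N$ be a basis of $\cE$, and let $\eta_v\in\Q^N$ be the unknown coordinate vector of $\eps_v$. Every symmetric matrix $Y\in\Q^{N\times N}$ can be written uniquely as $\sum_{u,v}\mu_{uv}\eta_u\eta_v^\top$ with $\mu$ symmetric, and then
\[
 \sum_{i,j}Y_{ij}\beta_i\beta_j=\sum_v\mu_{vv}\eps_v+2\sum_{u<v}\mu_{uv}\eps_u\eps_v .
\]
By richness, this vector lies in $\cE$ if and only if $\mu$ is diagonal. Linear algebra therefore yields a basis $Y_1,\dots,Y_N$ of $\operatorname{span}\{\eta_v\eta_v^\top\}$.

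The coefficient of $\eta_v\eta_v^\top$ in $Y(s)=\sum_is^{i-1}Y_i$ is a nonzero polynomial in $s$ of degree less than $N$. So $Y(s)$ is invertible for some $s\in\{1,\dots,N^2\}$. For this $s$, the matrices $Y_iY(s)^{-1}$ span the algebra of all matrices that are diagonal in the basis $(\eta_v)$. They have rational eigenvalues, and their common eigenspaces are the lines $\Q\eta_v$. We find these lines by splitting $\Q^N$ along the eigenspaces of one matrix after another. Each line $\Q\eps_v$ contains exactly one nonzero vector with entries in $\{0,1\}$. We thus know all patterns $\eps^i$, up to a common permutation of the neurons. Steps 3 and 4 do not use the order of the neurons.

\paragraph{Step 3: A modulus for lifting}
By (R1), $\Delta$ and all $t_v$ are nonzero. Put $B_{vu}=t_vG_{vu}/t_u$, and let $\mathbf C$ be the matrix with rows $c_v$. Then \eqref{eq:piece} becomes
\begin{equation}\label{eq:expansion}
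 g(\eps)=a_0+\tau\sum_v\eps_vc_v+\tau^2\sum_{u<v}\eps_u\eps_v\,m_{uv}+F(\eps),
\end{equation}
where
\[
 m_{uv}=m_{vu}=B_{vu}c_u+B_{uv}c_v,\qquad
 F(\eps)=\sum_{i=3}^N\tau^i\,\mathbf 1^\top E(BE)^{i-1}\mathbf C .
\]
Comparison with \eqref{eq:piece} shows that $m_{uv}\in\Dy^{d+1}$ and $F(\eps)\in\tau^3\Dy^{d+1}$.

Select $M$ of the patterns for which the $0$-$1$ matrix of values of the $M$ monomials is invertible. Let $D$ be the absolute value of its determinant. Hadamard's inequality and (R1) give $D\le M^{M/2}<Q^{1/4}$. Interpolation at these patterns by a multilinear polynomial of degree at most two is a linear map with entries in $D^{-1}\Z$.

Interpolate the values of $g$, and multiply the coefficient of $\eps_v$ by $D/\tau$. By \eqref{eq:expansion}, the result lies in $Dc_v+Q\,\Dy^{d+1}$. This determines $c_v$ modulo $Q_1=Q/\gcd(Q,D)$, and hence $\Delta$ modulo $Q_1$ up to sign. We can therefore compute
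\[
 \Delta_0=\gcd(\Delta,Q_1),\qquad
 q=\frac{Q_1}{\gcd(\Delta^3,Q_1)}\ \ge\ \frac{Q}{D\,Q^{3/4}}\ >\ 1 .
\]
Let $\cO\supset\Dy$ be the ring of rationals whose denominators are coprime to $q$. For every prime $\pi$ dividing $q$,
\[
 \ord_\pi q=\ord_\pi Q-\ord_\pi D-3\ord_\pi\Delta,\qquad \ord_\pi\Delta_0=\ord_\pi\Delta .
\]
Consequently,
\begin{equation}\label{eq:contraction}
 \frac{\tau}{D\Delta^3}\in q\cO,\qquad \Delta_0\cO=\Delta\cO .
\end{equation}
No integer has to be factored in this step.

\paragraph{Step 4: Lifting}
Put $P=\Delta_0B$. Its entries lie in $\cO$, because every $t_u$ divides $\Delta$ in $\cO$. We show how to pass from the residues of $\mathbf C$ and $P$ modulo $q^j$ to their residues modulo $q^{j+1}$. The induction starts at $j=0$, where nothing needs to be known.

Since $\tau/\Delta_0\in\cO$, each coordinate of $F(\eps)$ is $\tau^3\Delta_0^{-2}$ times a polynomial over $\cO$ in the entries of $\mathbf C$ and $P$. Substitute integer representatives of the known residues into the matrix formula for $F$. This gives rational vectors $\tilde F(\eps)$ with
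\[
 \tilde F(\eps)-F(\eps)\in\tau^3\Delta^{-2}q^j\cO^{d+1}.
\]
Interpolate $g-\tilde F$ at the selected patterns. Denote the coefficients of $\eps_v$ and $\eps_u\eps_v$ by $\tau\tilde c_v$ and $\tau^2\tilde m_{uv}$. By \eqref{eq:expansion} and \eqref{eq:contraction},
\begin{equation}\label{eq:gain}
 \tilde c_v-c_v,\ \ \tilde m_{uv}-m_{uv}\ \in\ \frac{\tau q^j}{D\Delta^2}\,\cO^{d+1}\ \subset\ \Delta q^{j+1}\cO^{d+1}.
\end{equation}
This gives $\mathbf C$ modulo $q^{j+1}$. The diagonal of $P$ is zero, and for $u\ne v$ the definition of $m_{uv}$ yields
\begin{equation}\label{eq:P}
 P_{vu}=\frac{\Delta_0}{[c_u,c_v]}\,[m_{uv},c_v].
\end{equation}
The first factor lies in $\cO$, since $[c_u,c_v]$ divides $\Delta$. For the same reason, \eqref{eq:gain} implies
\[
 [\tilde c_u,\tilde c_v]\in[c_u,c_v]\,(1+q^{j+1}\cO).
\]
The set $1+q^{j+1}\cO$ is a group of units of $\cO$. Also $[\tilde m_{uv},\tilde c_v]\equiv[m_{uv},c_v]$ modulo $q^{j+1}$. Evaluating \eqref{eq:P} at $\tilde c$ and $\tilde m$ therefore gives $P_{vu}$ modulo $q^{j+1}$. We reduce all results to integers between $0$ and $q^{j+1}-1$, which completes the round.

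The entries of $\mathbf C$ and $P$ are fractions with numerator and denominator bounded by $Q2^{4\kappa}$, and $Q\le2^K$. After $O(K+\kappa)$ rounds, rational reconstruction recovers them exactly. Each round consists of polynomially many operations on numbers of polynomial length. We now know $a_0$, $\mathbf C$ and $B$.

\paragraph{Step 5: Signs and layers}
At every kept input we can compute
\[
 \big(t_vz_v(x_i)\big)_{v=1}^N=(I-\tau B\diag(\eps^i))^{-1}\mathbf C\bar x_i .
\]
By richness, each neuron is active at some kept input in the original orientation, so $z_v(x_i)\neq0$ for some $i$. At any such input, $z_v(x_i)>0$ if and only if $\eps^i_v=1$. This determines $s_v=\sgn t_v$.

The rescaled functions $\zeta_v=|t_v|z_v$ satisfy
\begin{equation}\label{eq:recovered}
 \zeta_v=\ip{s_vc_v}{\bar x}+\tau\sum_us_vB_{vu}s_u\,\rho(\zeta_u),\qquad
 R(\Phi)=\ip{a_0}{\bar x}+\tau\sum_vs_v\,\rho(\zeta_v),
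\end{equation}
and all coefficients here are known. By (R1), $B_{vu}\ne0$ if and only if $u\prec v$, so the layers are known as well. It remains to rewrite \eqref{eq:recovered} in the given architecture.

\paragraph{Step 6: The residual case}
We first check that \eqref{eq:recovered} is the normal form of a residual network. Let $E^*_\ell$ and $z^{(\ell)}$ be the parts of $E^*$ and of the reoriented vector $z$ that belong to layer $\ell$. The original recursion reads
\[
 y_\ell=\Psi_\ell(y_{\ell-1})+\tau U_\ell\,\rho(z^{(\ell)}),\qquad
 \Psi_\ell(y)=y+\tau U_\ell E^*_\ell(W_\ell y+b_\ell).
\]
The affine map $\Psi_\ell$ is invertible, since its determinant is congruent to $1$ modulo $Q$. The vectors $\hat y_\ell=(\Psi_\ell\circ\dots\circ\Psi_1)^{-1}(y_\ell)$ satisfy $\hat y_0=x$ and
\[
 \hat y_\ell=\hat y_{\ell-1}+\tau\hat U_\ell\,\rho(\zeta^{(\ell)})
\]
for rational matrices $\hat U_\ell$. Moreover, $\zeta^{(\ell)}$ is affine in $\hat y_{\ell-1}$, and $R(\Phi)$ is affine in $\hat y_L$. These are identities of linear forms, so this residual network has normal form \eqref{eq:recovered}.

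Its incoming weights $\hat w_v$, biases and output layer are read off from $s_vc_v$ and $a_0$. The column $\omega$ of $\hat U_\ell$ belonging to a neuron $u$ solves the linear system
\[
 \ip{\hat w_0}{\omega}=s_u,\qquad \ip{\hat w_v}{\omega}=s_vB_{vu}s_u\quad\text{for all }v\succ u .
\]
These systems are therefore solvable. Any choice of solutions gives a residual network with normal form \eqref{eq:recovered}, and hence with realization $R(\Phi)$.

\paragraph{Step 7: The feedforward case}
Let $p_v$ be the true preactivation of neuron $v$ and
\[
 h_v=\sigma_\tau(p_v)=(1-\tau/2)\,p_v+(\tau/2)\,|p_v|
\]
its output. We have $\zeta_v=\lambda_vp_v$ with unknown $\lambda_v\ne0$. For the output neuron put $\zeta_v=p_v=R(\Phi)$ and $\lambda_v=1$. We find the signs of the $\lambda_v$ layer by layer, working with linear forms.

Suppose that we know $\hat h_j=\mu_jh_j$, with unknown $\mu_j>0$, for all $j$ in layer $\ell-1$. For $\ell=1$ these are the input coordinates. The forms $1$, $\hat h_j$, and $|\zeta_u|$ for $u$ in layer $\ell$ are linearly independent. Fix one $j$ in layer $\ell-1$ and one $v$ in layer $\ell+1$. Expanding in these forms, we compute the coefficient $\alpha_u$ of $\hat h_j$ in $\zeta_u$, the coefficient $\alpha'_u$ of $|\zeta_u|$ in $\zeta_v$, and the coefficient $\gamma$ of $\hat h_j$ in $\zeta_v$. They are
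\[
 \alpha_u=\frac{\lambda_u(A_\ell)_{uj}}{\mu_j},\qquad
 \alpha'_u=\frac{\tau\lambda_v(A_{\ell+1})_{vu}}{2|\lambda_u|},\qquad
 \gamma=\frac{(2-\tau)\lambda_v}{2\mu_j}\sum_u(A_{\ell+1})_{vu}(A_\ell)_{uj}.
\]
Thus
\[
 \sum_u\sgn(\lambda_u)\,\alpha_u\alpha'_u=\frac{\tau\gamma}{2-\tau}.
\]
Up to signs and a common nonzero factor, $(\alpha_u\alpha'_u)_u$ is a vector from (R3). Lemma~\ref{lem:relations}(ii) therefore computes all the signs $\sgn\lambda_u$. This gives the linear forms $|\lambda_u|p_u=\sgn(\lambda_u)\zeta_u$ and $\hat h_u=|\lambda_u|h_u$, and the induction continues.

Expanding each $|\lambda_u|p_u$, and finally $R(\Phi)$, in the outputs of the preceding layer gives $\Phi$ up to permutation and positive rescaling. To finish, rescale the hidden neurons layer by layer so that the incoming weights and bias of each form $2^{-K}$ times a primitive integer vector. By induction, each neuron is then the true neuron divided by a positive integer. All parameters therefore lie in $2^{-K}\Z$. This proves (i)--(iii). \qed

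\subsection{Proof of Theorem \ref{thm:regular}}

\begin{Lemma}\label{lem:gcd}
Let $Q\ge2^k$ be odd, and let $f$ be a nonzero multilinear polynomial of degree at most $s$ with coefficients in $\{0,\pm1\}$. If its arguments are independent and $k$-spread, then
\[
 \E\log\gcd(f,Q)\le\frac{5s}{\sqrt k}\log Q .
\]
\end{Lemma}

\begin{proof}
Let $\pi$ be a prime with $j=\ord_\pi Q\ge1$, and put $o(f)=\min\{\ord_\pi f,j\}$. If $f$ is constant, then $o(f)=0$. Otherwise write $f=wf_1+f_0$, where $f_0$ and $f_1\neq0$ do not involve the variable $w$, and condition on the other variables. If $\ord_\pi f_1\ge j$, then $o(f)\le o(f_1)$. If not, the inequality $\ord_\pi f\ge\ord_\pi f_1+i$ confines $2^Kw$ to at most one residue class modulo $\pi^i$. In both cases,
\[
 \E\,o(f)\le\E\,o(f_1)+\sum_{i=1}^j(\pi^{-i}+2^{-k}).
\]
By induction on the degree, $\E\,o(f)\le s\big(1/(\pi-1)+j2^{-k}\big)$.

Multiply by $\log\pi$ and sum over the primes dividing $Q$. There are at most $\log Q$ of them, and $\log\pi/(\pi-1)\le2/\sqrt\pi$. Hence
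\[
 \E\log\gcd(f,Q)\le s\big(4\sqrt{\log Q}+2^{-k}\log Q\big)\le\frac{5s}{\sqrt k}\log Q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
We have $Q\ge2^k>M^{2M}$, since $M\le N^2$. The product in (R1) has at most $2N^2$ factors of the forms $t_v$, $G_{vu}$ with $u\prec v$, and $[a_u,a_v]$. Each is a nonzero multilinear polynomial in the weights, with coefficients in $\{0,\pm1\}$ and degree at most $2L\le2N$, and none involves a bias.

This is clear from the table after \eqref{eq:normal}, except for $[a_u,a_v]$ in a feedforward network. By the Lindstr\"om--Gessel--Viennot lemma \cite{GV}, this determinant of path sums is the signed sum of the weights of all pairs of vertex-disjoint paths from the first two inputs to $\{u,v\}$. Different pairs give different monomials, and at least one pair exists because every hidden layer has at least two neurons.

The greatest common divisor of a product with $Q$ is at most the product of those of its factors. Lemma~\ref{lem:gcd} and Markov's inequality show that (R1) fails with probability at most $80N^3/\sqrt k\le\delta/2$.

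Now condition on weights satisfying (R1). Let $\nu\ne0$ with $\|\nu\|_\infty\le H_0$, and let $v$ be the last neuron with $\nu_v\ne0$. The sum $\sum_u\nu_ut_ua_{u,0}$ is affine in the bias of $v$, with slope $\pm\nu_vt_v$. Given the other biases, it vanishes modulo $Q$ for at most one residue class of this bias modulo
\[
 Q/\gcd(\nu_vt_v,Q)\ \ge\ Q^{3/4}/H_0 .
\]
So (R2) fails with probability at most $(3H_0)^N(H_02^{-3k/4}+2^{-k})\le\delta/4$.

Finally, a fixed relation in (R3) is a nonzero polynomial of degree two in the weights. It vanishes with probability at most $2\cdot2^{-k}$. Thus (R3) fails with probability at most $(N+d)^2(3H_0)^N2^{1-k}\le\delta/4$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exist}}

For $u\ne v$, a \emph{$(u,v)$-square} is a set of four distinct patterns that agree outside the coordinates $u$ and $v$.

\begin{Lemma}\label{lem:square}
For every nonzero multilinear polynomial $f$ of degree at most two there are $u\ne v$ such that $f$ does not vanish identically on any $(u,v)$-square.
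\end{Lemma}

\begin{proof}
If $f$ has a term $e_ue_v$, its coefficient is the mixed difference of $f$ over any $(u,v)$-square. If $f$ is affine and nonconstant, choose $u$ with a nonzero coefficient. If $f$ is constant, any pair will do.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
(i) For $e\in\{0,1\}^N$, let $z_v^e$ be the affine function obtained from \eqref{eq:normal} by replacing each $\rho(z_u)$ with $e_uz_u$. Its gradient does not depend on the biases. Condition on the weights, and consider a set $I$ of neurons with a nontrivial dependence $\sum_{v\in I}\mu_v\nabla z^e_v=0$. If the functions $z^e_v$, $v\in I$, have a common zero, then $\sum_{v\in I}\mu_vz_v^e(0)=0$. This determines the bias of the last $v$ with $\mu_v\ne0$ from the other biases. Hence, except with probability $4^N2^{-k}\le\delta/2$, every family $(z_v^e)_{v\in I}$ with a common zero has linearly independent gradients.

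Let $x^*$ be a common zero of $z_u$ and $z_v$. Put $e=e(x^*)$, and let $I$ be the set of all neurons that vanish at $x^*$. Near $x^*$ the neurons outside $I$ keep their states, so
\[
 z_i=z_i^e+\sum_{j\in I,\ j\prec i}\gamma_{ij}\,\rho(z_j)\qquad(i\in I)
\]
for certain constants $\gamma_{ij}$. Given small numbers $(\xi_i)_{i\in I}$, independence of the gradients lets us choose $x$ near $x^*$ with $z^e_i(x)=\xi_i-\sum_j\gamma_{ij}\rho(\xi_j)$ for all $i\in I$. By induction, $z_i(x)=\xi_i$. Hence all four patterns of some $(u,v)$-square are attained on open sets.

This holds for every pair $u\ne v$. By Lemma~\ref{lem:square}, the matrix of monomial values at the patterns attained on open sets has rank $M$. Choose $M$ patterns with independent rows, and a ball for each.

(ii) Except with probability $N^24^{N+d}2^{-k}\le\delta/2$, all square submatrices of all $A_\ell$ are invertible. Since $\sigma_\tau$ is a bijection and the widths do not increase, the map from any layer to any later layer is onto. This settles the case of two neurons in the same layer.

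If $u$ lies in layer $\ell$ and $u\prec v$, then $A_{\ell+1}$ still has rank $N_{\ell+1}$ after deleting column $u$. On the set $\{z_u=0\}$, the preactivation vector of layer $\ell+1$ therefore takes every value, and so does $z_v$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

We first show that polynomially many Gaussian inputs are rich for the unrounded network. The key estimate says that the residual branches have little effect in any one fixed direction.

\begin{Lemma}\label{lem:martingale}
For every $\mu>0$ there is $c>0$ with the following property. Let $\xi_0\in\R^d$ be fixed, let $r>0$ satisfy $\|\xi_0\|\le r$, and let $\xi_\ell=\xi_{\ell-1}+s_\ell g_\ell$ for $1\le\ell\le L$. Assume that $g_\ell\sim\mathcal N(0,I/d)$ is independent of the past, and that $s_\ell$ is determined by the past and satisfies $0\le s_\ell\le\mu(\|\xi_{\ell-1}\|+r)/\sqrt L$. Then, for fixed $\ell$, $\|w\|\le2$ and $0<\vartheta\le1$,
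\[
 \Prob\big(|\ip{w}{\xi_\ell-\xi_0}|>\vartheta r\big)\le4\exp(-c\vartheta^2d).
\]
\end{Lemma}

\begin{proof}
Put $V_\ell=\|\xi_\ell\|^2+r^2$, so that $s_\ell^2\le2\mu^2V_{\ell-1}/L$. Since $\ln(1+t)\le t$,
\[
 \ln V_\ell-\ln V_{\ell-1}\le\frac{2s_\ell\ip{\xi_{\ell-1}}{g_\ell}}{V_{\ell-1}}+\frac{2\mu^2}{L}\|g_\ell\|^2 .
\]
The first term is conditionally a centered Gaussian of variance at most $8\mu^2/(Ld)$. By the exponential maximal inequality for martingales, its partial sums stay below $1$ except with probability $\exp(-d/(16\mu^2))$. Also $\sum_\ell\|g_\ell\|^2\le4L$ except with probability $\exp(-Ld/2)$. Outside these events, $V_\ell\le V_*:=2r^2\exp(1+8\mu^2)$ for all $\ell$.

Stop the process when $V_\ell$ first exceeds $V_*$. The stopped sum $\ip{w}{\xi_\ell-\xi_0}$ has conditionally centered Gaussian increments of variance at most $8\mu^2V_*/(Ld)$. Its absolute value exceeds $\vartheta r$ with probability at most $2\exp(-\vartheta^2r^2d/(16\mu^2V_*))$. Adding the three probabilities proves the claim.
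\end{proof}

Below, all constants depend only on $\lambda$.

\begin{Lemma}\label{lem:rich}
For $C$ sufficiently large, there is a constant $C_1$, independent of $C$, such that the unrounded network of Theorem~\ref{thm:random} has the following property with probability at least $1-\delta/4$. For every nonzero multilinear polynomial $f$ of degree at most two,
\[
 \Prob_{X\sim\mathcal N(0,I)}\big(f(e(X))\ne0\big)\ge(N/\delta)^{-C_1}.
\]
\end{Lemma}

\begin{proof}
Let $w_v$ and $b_v$ be the incoming weight vector and the bias of neuron $v$. By standard Gaussian estimates \cite{Ver}, except with probability $O(N^2\exp(-cd))$ we have
\begin{equation}\label{eq:goodW}
 \|W_\ell\|_{\mathrm{op}}\le3\sqrt{m/d},\quad \|b_\ell\|\le3\sqrt m,\quad
 |\ip{w_u}{w_v}-\mathbf 1_{u=v}|\le\tfrac1{40},\quad \|X\|\le2\sqrt d
\end{equation}
for all $\ell,u,v$.

Condition on $X$, the $W_\ell$ and the biases, subject to \eqref{eq:goodW}. For a vector $a$ determined by the earlier layers, $\tau U_\ell a$ is distributed as $\tau\sqrt{d/m}\,\|a\|\,g$ with $g\sim\mathcal N(0,I/d)$. Since $\rho$ is $1$-Lipschitz and $\rho(0)=0$, Lemma~\ref{lem:martingale} applies with $\mu=3\lambda$ in two ways. Taking $\xi_\ell=y_\ell(x)-y_\ell(x')$ and $r=\|x-x'\|$ shows, for fixed $x,x'$ and a fixed neuron $j$, that
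\begin{equation}\label{eq:difference}
 |z_j(x)-z_j(x')-\ip{w_j}{x-x'}|\le\|x-x'\|/40
\end{equation}
except with probability $4\exp(-c'd)$. Taking $\xi_\ell=y_\ell(X)$ and $r=2\sqrt d$ shows, for $0<t\le2\sqrt d$, that
\begin{equation}\label{eq:value}
 |z_j(X)-\ip{w_j}{X}-b_j|\le t
\end{equation}
except with probability $4\exp(-c't^2)$.

Fix $u\ne v$. For a large constant $C_2$ and a small constant $c_2$, put
\[
 T=C_2\sqrt{\log(N/\delta)},\qquad h=\frac{c_2\delta}{N^3T^2},\qquad \cG=(h\Z)^2\cap[-T,T]^2 .
\]
Then $|\cG|\le(3T/h)^2=(N/\delta)^{O(1)}$. For $s\in\cG$ define
\[
 x(s)=X+s_1w_u+s_2w_v,\qquad Z(s)=\big(z_u(x(s)),z_v(x(s))\big).
\]
We claim that the following hold with probability at least $1-\delta/(8N^2)$ over the network and $X$.
\begin{enumerate}[label=(\alph*)]
\item The bounds \eqref{eq:goodW} hold, and \eqref{eq:difference} holds for all neurons and all pairs $x(s),x(s')$.
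\item $\|Z(0)\|_\infty\le T/5$.
\item There are no $s\in\cG$ and $j\notin\{u,v\}$ for which $|z_u|$, $|z_v|$ and $|z_j|$ are all at most $6h$ at $x(s)$.
\end{enumerate}
For (b), combine \eqref{eq:value} at $t=T/10$ with the Gaussian tail of $\ip{w_j}{X}+b_j$, and take $C_2$ large. For (c), condition only on $X$ and the weight matrices. The difference $z_j(x(s))-b_j$ depends only on biases in earlier layers, and each bias has density at most one. Successive conditioning bounds the failure probability by $|\cG|N(12h)^3=O(NT^2h)$, which is small enough for small $c_2$. Finally, (a) follows from a union bound once $C$ is large, since $d\ge C\log(N/\delta)$. A large $C$ also ensures $T/10\le2\sqrt d$.

Assume (a)--(c). By \eqref{eq:goodW}, $\|x(s)-x(s')\|\le2\|s-s'\|_\infty$. Together with \eqref{eq:difference}, this gives
\begin{equation}\label{eq:nearid}
 \|Z(s)-Z(s')-(s-s')\|_\infty\le\tfrac1{10}\|s-s'\|_\infty,\qquad
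 |z_j(x(s))-z_j(x(s'))|\le3\|s-s'\|_\infty
\end{equation}
for all $s,s'\in\cG$ and all $j$.

Let $s^*$ minimize $\|Z\|_\infty$ on $\cG$. By (b) and \eqref{eq:nearid}, $\|s^*\|_\infty\le4T/9$. A point $s'\in(h\Z)^2$ nearest to $s^*-Z(s^*)$ therefore lies in $\cG$, and
\[
 \|Z(s^*)\|_\infty\le\|Z(s')\|_\infty\le\frac h2+\frac1{10}\Big(\|Z(s^*)\|_\infty+\frac h2\Big).
\]
Hence $\|Z(s^*)\|_\infty\le h$. By \eqref{eq:nearid}, $Z$ takes all four sign combinations at the points $s^*+(\pm2h,\pm2h)\in\cG$. By (c) and \eqref{eq:nearid}, no other neuron changes its state between these points. Their patterns thus form a $(u,v)$-square.

Apply Markov's inequality and a union bound over the pairs $u,v$. With probability at least $1-\delta/4$ over the network, for every pair the points $x(s)$ produce a $(u,v)$-square with probability at least $1/2$ over $X$. Moreover, the inner product bounds in \eqref{eq:goodW} hold.

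Fix such a network and a polynomial $f$. Choose $u,v$ by Lemma~\ref{lem:square}, and put $S=\{x:f(e(x))\ne0\}$. For a fixed vector $y$, the Cauchy--Schwarz inequality applied to the ratio of the Gaussian densities gives
\[
 \Prob(X+y\in S)\le\Prob(X\in S)^{1/2}\exp(\|y\|^2/2).
\]
All shifts $x(s)-X$ have length at most $2T$, so
\[
 \tfrac12\le\sum_{s\in\cG}\Prob(x(s)\in S)\le|\cG|\exp(2T^2)\,\Prob(X\in S)^{1/2}.
\]
Both $|\cG|$ and $\exp(2T^2)$ are polynomial in $N/\delta$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Consider an unrounded network with the property in Lemma~\ref{lem:rich}, and draw unrounded inputs one at a time. As long as they are not rich, some nonzero $f$ vanishes on their patterns. The next input then raises the rank of the matrix of monomial values with probability at least $(N/\delta)^{-C_1}$. The expected number of inputs needed is at most $M(N/\delta)^{C_1}$. By Markov's inequality, the first
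\[
 n_0=\big\lceil 4M(N/\delta)^{C_1}/\delta\big\rceil
\]
inputs are rich except with probability $\delta/4$. For large $C$ we have $n_0\le n$.

Next we control the rounding. Each $z_v(x_i)$ has density at most one, because of the bias $b_v$. Except with probability $\delta/8$, we therefore have $|z_v(x_i)|\ge\delta/(32Nn_0)$ for all $v$ and $i\le n_0$, and all parameters and all coordinates of these inputs are bounded by $(N/\delta)^{O(1)}$. On this range, $z_v$ is Lipschitz in the parameters and the input with constant $(N/\delta)^{O(L)}$. Since $K'\ge K\ge(N/\delta)^C$, rounding changes none of the $n_0$ patterns, and $\Phi$ is a $K$-digit network.

The rounded parameters are independent and unimodal with atoms at most $\sqrt m\,2^{-K}$. They are therefore $\lfloor K/2\rfloor$-spread. Also $Q=2^K\tau\ge2^{K/2}$. By Theorem~\ref{thm:regular}, $\Phi$ is regular except with probability $\delta/8$. By Remark~\ref{rem:generic} and $K'\ge K^C$, the first $n_0$ rounded inputs are $2^{p(N+d+K)}$-generic except with probability $\delta/8$.

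The failure probabilities sum to less than $\delta$. Outside these events, Theorem~\ref{thm:main}(i) and (ii) give the claim.
\end{proof}

\end{document}
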